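# EFFICIENT RANK REGRESSION FOR CLUSTERED DATA WITH UNSPECIFIED DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Key Words: Semiparametric efficiency; Score function; Exchangeable errors; Mixed models; Haar wavelets.

## ABSTRACT

We study linear regression with independent, identically distributed clusters of bounded size and bounded covariates. The errors share an unknown marginal density with finite Fisher information. Their dependence within a cluster is unspecified and may change with the covariates. We construct a rank estimator with wavelet estimated scores that attains the smallest variance of all additive estimating functions. If the dependence is nondegenerate, or the joint density has finite Fisher information, it is efficient among all regular estimators. For exchangeable errors and covariates centered within clusters, we solve the problem of the best score function posed by Kwessi, Abebe and De Souza. In that setting we also attain the best efficiency available to nondecreasing scores by minimizing a convex dispersion.

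## 1 Introduction

Suppose that the data come in $n$ independent clusters and follow the model

$$y_{kj}=\mathbf x_{kj}^T\boldsymbol\beta+\varepsilon_{kj},\qquad j=1,\dots,m_k,\quad k=1,\dots,n, \tag{1.1}$$

with $\boldsymbol\beta\in\mathbb R^p$. Given the covariates $X_k=(\mathbf x_{k1},\dots,\mathbf x_{km_k})$ of its cluster, each error has distribution function $F$ and density $f$. The intercept is absorbed in $F$. Let $N=\sum_k m_k$, and let $R_{kj}(\mathbf b)$ be the rank of $y_{kj}-\mathbf x_{kj}^T\mathbf b$ among all $N$ residuals. The joint rank estimator with nondecreasing score $\varphi$ minimizes the convex dispersion of Jaeckel (1972),

$$\sum_{k,j}\varphi\Big(\frac{R_{kj}(\mathbf b)}{N+1}\Big)\big\{y_{kj}-\bar y-(\mathbf x_{kj}-\bar{\mathbf x})^T\mathbf b\big\}. \tag{1.2}$$

For independent errors the efficient score is $h(u)=-f'(F^{-1}(u))/f(F^{-1}(u))$. Beran (1974) and Naranjo and McKean (1997) estimated it by Fourier series, and Kwessi, Abebe and De Souza estimated it by wavelets. More recently, Feng et al. (2024) found and estimated the best convex loss, and Tu et al. (2026) treated scores that are not monotone.

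Under dependence $h$ need not be the best score. Suppose the errors are exchangeable within clusters and the covariates are centered within clusters. The efficiency of the joint rank estimator relative to least squares is then (Kloke et al., 2009)

$$\mathrm{ARE}(\varphi)=\frac{\sigma^2(1-\rho)}{\tau_\varphi^2(1-\rho_\varphi)}. \tag{1.3}$$

Here $\varphi$ is standardized, $\tau_\varphi^{-1}=\int_0^1\varphi h$, $\sigma^2$ is the error variance, and $\rho$ and $\rho_\varphi$ are the intracluster correlations of the errors and of their scores. Kwessi, Abebe and De Souza ask for the maximizer of (1.3), as a first case of efficient score estimation under dependence, and leave it as a problem in the calculus of variations. Behind it lies a larger question: how well can $\boldsymbol\beta$ be estimated in (1.1) by any method, and do ranks suffice?

The rank methods of Jung and Ying (2003), Wang and Zhu (2006) and Kloke et al. (2009) use a score fixed in advance. Estimating equations that are linear in the errors (Liang and Zeger, 1986) can be weighted optimally (Chamberlain, 1987; Young and Shah, 2024), but they make no use of the shape of $F$. Our results go beyond this work in that:

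1. we give a rank estimator that attains the infimum $V$ of the variances of all additive estimating functions, under $(H_1)$–$(H_3)$ below, which place no restriction on the dependence;
2. we prove, under the further condition $(H_4)$, that no regular estimator improves on $V$;
3. in the setting of (1.3), we show that the best score is governed by a Poisson equation and, given a spectral gap, the best nondecreasing score by an obstacle problem, and we attain both optimal efficiencies with estimated scores;
4. in the same setting, with $p=1$ and nondegenerate dependence, we show that the monotone optimum gives the local power bound for all tests of a stochastic ordering hypothesis.

Using a growing number of moment conditions is an idea of Chamberlain (1987) and Newey (1988). Estimating the slope of a rank statistic by differencing goes back to Kraft and van Eeden (1972). Additive projections occur in the work of Bickel et al. (1991) and Peng and Schick (2005) on functionals of a bivariate law with known or equal marginals. They bound the copula density from below, which excludes correlated normal errors. Lemma 2.5 avoids that condition.

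Section 2 collects the assumptions and three lemmas. Section 3 identifies the optimal scores and estimates them. Section 4 gives the slope estimators and the lower bounds, and Section 5 draws consequences for mixed models.

## 2 Preliminaries

Write $(X,\boldsymbol\varepsilon)$ for a generic cluster, $P$ for its law and $m$ for its size, which is determined by $X$. Put $\bar m=Em$ and $\boldsymbol\mu=\bar m^{-1}E\sum_j\mathbf x_j$. Let $U_j=F(\varepsilon_j)$, and let $L_0^2$ be the space of functions in $L^2(0,1)$ with integral zero. The following conditions hold throughout.

$(H_1)$ The clusters are independent and identically distributed. Given $X$, each $\varepsilon_j$ has distribution function $F$.

$(H_2)$ $f$ is absolutely continuous and $I(f)=\int_0^1h^2<\infty$.

$(H_3)$ $m$ and the $\mathbf x_j$ are bounded, and $\Sigma=E\sum_j(\mathbf x_j-\boldsymbol\mu)(\mathbf x_j-\boldsymbol\mu)^T$ is nonsingular.

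Two more conditions are used only where stated.

$(H_4)$ At least one of the following holds.

- (a) For some $\gamma>0$, almost surely, $E[\{\sum_j\varphi_j(U_j)\}^2\mid X]\ge\gamma\sum_j\|\varphi_j\|^2$ for all $\varphi_j\in L_0^2$.
- (b) Given $X$, $\boldsymbol\varepsilon$ has a density $\pi$ with $\sqrt\pi\in W^{1,2}(\mathbb R^m)$, and $E\int\|\nabla\sqrt\pi\|^2<\infty$.

$(H_5)$ $m\ge2$ is constant, and $\boldsymbol\varepsilon$ is exchangeable and independent of $X$.

We call the design *centered* if $\sum_j\mathbf x_j=\mathbf 0$ almost surely.

**Remark 2.1.** By the Hermite expansion, $(H_4)$(a) holds for Gaussian copulas whose correlation matrices have eigenvalues bounded away from zero. Condition $(H_4)$(b) holds for a random intercept plus independent errors with finite Fisher information.

Put $q(u)=\int_u^1h$. By $(H_2)$, $f=q\circ F$, and both $q$ and $f$ are bounded and Hölder of order $1/2$. Let $\mathcal C$ be the class of bounded smooth functions on $\mathbb R$ with bounded derivatives. For $\chi\in\mathcal C$ we have $E\chi'(\varepsilon_1)=\langle\chi\circ F^{-1},h\rangle$, and after centering the functions $\chi\circ F^{-1}$ are dense in $L^2_0$.

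We allow a score to depend on the covariates and on the position in the cluster. Let $\mathcal H$ be the Hilbert space of arrays $a=(a_j(X,u))_{j\le m}$ with $a_j(X,\cdot)\in L_0^2$ and $\|a\|^2=E\sum_j\int_0^1a_j^2\,du<\infty$. Define the bounded operators

$$Ta=\sum_ja_j(X,U_j)\in L^2(P),\qquad D(a)=E\sum_j\mathbf x_j\langle a_j(X,\cdot),h\rangle\in\mathbb R^p .$$

If $E[s\mid X]=0$, then $(T^*s)_j(X,u)=E[s\mid X,U_j=u]$.

Let $\mathcal A$ consist of the arrays with $E\sum_ja_j(X,u)=0$ for almost every $u$. Its orthogonal complement consists of the arrays $a_j(X,u)=\eta(u)$ with $\eta\in L_0^2$. For $a\in\mathcal A$ we call $Ta$ an *additive estimating function*, with slope $D(a)$. These functions include the first order terms of joint rank estimators and, if $F$ has finite variance, those of generalized least squares.

**Lemma 2.2.** *There is a square integrable $p$-vector $\ell$ with $E[\ell\mid X]=0$ such that $V=E\ell\ell^T$ satisfies*

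$$\mathbf c^TV\mathbf c=\inf\{\|Ta\|^2:a\in\mathcal A,\ D(a)=\mathbf c\},\qquad \mathbf c\in\mathbb R^p. \tag{2.1}$$

*Moreover, for all $a\in\mathcal A$,*

$$E[\ell\,Ta]=VD(a),\qquad\|Ta-D(a)^T\ell\|^2=\|Ta\|^2-D(a)^TVD(a). \tag{2.2}$$

*Proof.* The array $\mathbf c^T(\mathbf x_j-\boldsymbol\mu)h(u)$ has slope $I(f)\Sigma\mathbf c$, so $D$ maps $\mathcal A$ onto $\mathbb R^p$. Let $\Pi$ be the orthogonal projection onto the closure of $T(\mathcal A\cap\ker D)$. Then $Ta-\Pi Ta$ is a linear function of $D(a)$ alone, which we write as $D(a)^T\ell$. All assertions follow from the orthogonal decomposition $Ta=D(a)^T\ell+\Pi Ta$. □

For a bounded array of weights $w=(w_j(X))$, put $\mu_w=\bar m^{-1}E\sum_jw_j$ and $\bar w=N^{-1}\sum_{k,j}w_j(X_k)$. Let $r_n=n^{-1/2}\log n$. The next lemma gives asymptotic linearity with a rate.

**Lemma 2.3.** *Let $\mathcal W_n$ be a deterministic set of $n^{o(1)}$ uniformly bounded weight arrays. The following hold uniformly over $w\in\mathcal W_n$, left continuous $\varphi\in L^2_0$ of total variation at most one, $\|\mathbf b-\boldsymbol\beta\|\le r_n$, and all ways of breaking ties:*

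$$\max_{k,j}\Big|\frac{R_{kj}(\mathbf b)}{N+1}-U_{kj}\Big|=O_p(r_n), \tag{2.3}$$

$$\frac1n\sum_{k,j}\{w_j(X_k)-\bar w\}\varphi\Big(\frac{R_{kj}(\mathbf b)}{N+1}\Big)=\frac1n\sum_k(Ta)_k-D(a)^T(\mathbf b-\boldsymbol\beta)+O_p(n^{-2/3}). \tag{2.4}$$

*Here $a_j=(w_j-\mu_w)\varphi$, and $(Ta)_k$ is the value of $Ta$ on cluster $k$.*

*Proof.* Put $\boldsymbol\delta=\mathbf b-\boldsymbol\beta$ and $G_w(z,\boldsymbol\delta)=n^{-1}\sum_{k,j}w_j(X_k)I(\varepsilon_{kj}\le z+\mathbf x_{kj}^T\boldsymbol\delta)$. Consider the functions

$$w_j(X)\{I(\varepsilon_j\le z+\mathbf x_j^T\boldsymbol\delta)-I(\varepsilon_j\le z')\},\qquad\|\boldsymbol\delta\|\le r_n,\quad|F(z)-F(z')|\le r_n\log n .$$

They form a bounded class of VC type, with constants free of $w$. Their second moments are at most $v_n=Cr_n\log n$. For such a class the expected supremum of the centered sample means is $O\{(v_n\log n/n)^{1/2}+\log n/n\}$ (Chernozhukov et al., 2014, Corollary 5.1). Sum this bound over $j$ and over $w\in\mathcal W_n\cup\{1\}$, and use the Hölder continuity of $f$. This gives, uniformly,

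$$G_w(z,\boldsymbol\delta)-G_w(z',\mathbf 0)=\bar m\mu_w\{F(z)-F(z')\}+f(z)E\sum_jw_j\mathbf x_j^T\boldsymbol\delta+O_p(n^{-2/3}). \tag{2.5}$$

Take $w=1$ and $z'=z$. Since $G_1(z,\mathbf 0)=(N/n)F(z)+O_p(n^{-1/2})$ uniformly and $F$ is Lipschitz, we obtain (2.3). The jumps of $G_1(\cdot,\mathbf 0)$ are $O(1/n)$, so those of $G_1(\cdot,\boldsymbol\delta)$ are $O_p(n^{-2/3})$.

Every admissible $\varphi$ equals $\int\{I(\cdot>u)-(1-u)\}\,d\varphi(u)$. It is therefore enough to prove (2.4) for $\varphi=I(\cdot>u)-(1-u)$, uniformly in $u$. Let $z$ be the residual of rank $\lfloor u(N+1)\rfloor$, or $-\infty$ if this number is zero. Then $F(z)=u+O_p(r_n)$ and $f(z)=q(u)+O_p(r_n^{1/2})$.

Up to a multiple of a jump, the left side of (2.4) is $-(G_w-\bar wG_1)(z,\boldsymbol\delta)$. Apply (2.5) to $w$ and to $1$ with $z'=F^{-1}(u)$, and use $\max_w|\bar w-\mu_w|=O_p(n^{-1/2+o(1)})$. The result is

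$$\frac1n\sum_{k,j}\{w_j(X_k)-\bar w\}\varphi(U_{kj})-q(u)E\sum_j(w_j-\mu_w)\mathbf x_j^T\boldsymbol\delta+O_p(n^{-2/3}).$$

Replacing $\bar w$ by $\mu_w$ costs $O_p(n^{-1+o(1)})$. Finally, $q(u)=\langle\varphi,h\rangle$. □

**Remark 2.4.** Let $L(\varphi,\mathbf b)=n^{-1}\sum_{k,j}(\mathbf x_{kj}-\bar{\mathbf x})\varphi(R_{kj}(\mathbf b)/(N+1))$. Suppose that $\varphi$ is nondecreasing, possibly random, and that

$$L(\varphi,\mathbf b)=\mathbf Z_n-\Sigma(\mathbf b-\boldsymbol\beta)+o_p(n^{-1/2})$$

uniformly on $\|\mathbf b-\boldsymbol\beta\|\le r_n$, with $\mathbf Z_n=O_p(n^{-1/2})$. The vector $-nL$ is a subgradient of (1.2). For each $\epsilon>0$, with probability tending to one, it points strictly outward on the sphere of radius $\epsilon n^{-1/2}$ about $\boldsymbol\beta+\Sigma^{-1}\mathbf Z_n$. Hence every minimizer of (1.2) equals $\boldsymbol\beta+\Sigma^{-1}\mathbf Z_n+o_p(n^{-1/2})$.

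By Lemma 2.3 this applies to the Wilcoxon score $(u-\frac12)/\int f^2$. The Wilcoxon estimator $\widetilde{\boldsymbol\beta}$ is thus $\sqrt n$-consistent, and it will be our initial estimator.

A *path with score $s$* is a family of laws $P_t$ such that $\int\{\sqrt{dP_t}-(1+ts/2)\sqrt{dP}\}^2=o(t^2)$ as $t\downarrow0$. Our lower bounds need paths whose conditional marginals are prescribed exactly. The construction rests on the fact that an error of $o(t^2)$ in the marginals can be repaired without changing the score.

**Lemma 2.5.** *Let $s\in L^2(P)$ satisfy $E[s\mid X]=0$, and let $f_{j,t}(\cdot\mid X)$ be probability densities. Suppose that one of the following holds, with arrays evaluated at $u=F(z)$.*

*(i) There are $s_t\to s$ in $L^2(P)$ with $E[s_t\mid X]=0$ and*
$$E\sum_j\int\big|f_{j,t}-\{1+t(T^*s_t)_j\}f\big|\,dz=o(t^2).$$

*(ii) $(H_4)$(a) holds, and*
$$E\sum_j\int\big[\sqrt{f_{j,t}}-\{1+t(T^*s)_j/2\}\sqrt f\big]^2dz=o(t^2).$$

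*Then there is a path with score $s$ that keeps the law of $X$ and gives $\varepsilon_j$ the conditional density $f_{j,t}$.*

*Proof.* (i) By uniform integrability,

$$E(1+ts_t)_-\le t^2E[s_t^2I(|s_t|>1/t)]=o(t^2).$$

Normalize $(1+ts_t)_+P$ conditionally on $X$. The resulting law is within $o(t^2)$ of $(1+ts_t)P$ in total variation. Its conditional marginal densities $f_j^\circ$ therefore satisfy $E\sum_j\int|f_j^\circ-f_{j,t}|=o(t^2)$.

Draw a cluster from this law. Keep $\varepsilon_j$ with probability $\min\{1,f_{j,t}(\varepsilon_j)/f_j^\circ(\varepsilon_j)\}$. Otherwise replace it by a draw from the density proportional to $(f_{j,t}-f_j^\circ)_+$. The new law $P_t$ has exactly the required marginals, and the probability of any replacement is $o(t^2)$.

Squared Hellinger distance is bounded by the total variation norm, so $P_t$ is within $o(t)$ of $(1+ts_t)_+P$ in Hellinger distance. Since $|(1+z)_+^{1/2}-1|\le|z|$, we also have $t^{-1}\{(1+ts_t)_+^{1/2}-1\}\to s/2$ in $L^2(P)$. Thus $P_t$ has score $s$.

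(ii) Put $g=T^*s$. On $\{f>0\}$ let $\omega_t=f_{j,t}/f$ and $\zeta_t=(\sqrt{\omega_t}-1)/t$. By hypothesis $\zeta_t\to g/2$ in $L^2$, and the expected mass of $f_{j,t}$ on $\{f=0\}$ is $o(t^2)$. Put $g_t=(\min\{\omega_t,4\}-1)/t$. Then $|g_t|\le3|\zeta_t|$, and so $g_t\to g$ in $L^2$. Also $(\omega_t-4)_+\le4t^2\zeta_t^2I(\zeta_t>1/t)$. Hence

$$E\sum_j\int|f_{j,t}-(1+tg_{t,j})f|=o(t^2).$$

In particular $E\sum_j|\int_0^1g_{t,j}\,du|=o(t)$. We may therefore center $g_t$, so that $g_t\in\mathcal H$, without affecting either conclusion.

By $(H_4)$(a), $T^*T$ has a bounded inverse. The function $s_t=s+T(T^*T)^{-1}(g_t-g)$ tends to $s$ and satisfies $T^*s_t=g_t$. Now apply (i). □

## 3 Estimation of Score Function

We first identify the optimal scores under $(H_5)$. The operator $K\varphi(u)=E[\varphi(U_2)\mid U_1=u]$ is a self-adjoint contraction on $L^2_0$. Put

$$\mathcal E(\varphi)=\langle\varphi,\varphi-K\varphi\rangle=\tfrac12E\{\varphi(U_1)-\varphi(U_2)\}^2,\qquad\mathrm{eff}(\varphi)=\frac{\langle\varphi,h\rangle^2}{\mathcal E(\varphi)},$$

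with $0/0=0$. Then (1.3) equals $\sigma^2(1-\rho)\,\mathrm{eff}(\varphi)$. Let $\mathcal M$ be the cone of nondecreasing functions in $L^2_0$. Define, with values in $(0,\infty]$,

$$J_W=\sup_{\varphi\in L^2_0}\{2\langle\varphi,h\rangle-\mathcal E(\varphi)\},\qquad J^\uparrow=\sup_{\varphi\in\mathcal M}\{2\langle\varphi,h\rangle-\mathcal E(\varphi)\}. \tag{3.1}$$

Define $J_B$ like $J_W$, with $\langle\varphi,\varphi+(m-1)K\varphi\rangle$ in place of $\mathcal E(\varphi)$. Let $\mathbf x_\bullet$ be the cluster mean of the covariates, $\Sigma_B=m\,\mathrm{Cov}(\mathbf x_\bullet)$ and $\Sigma_W=\Sigma-\Sigma_B$.

**Theorem 3.1.** *Assume $(H_1)$–$(H_3)$ and $(H_5)$.*

*(i) The supremum of $\mathrm{eff}$ is $J_W$ over $L_0^2$ and $J^\uparrow$ over $\mathcal M$. The scores $\varphi_\lambda=\sum_{i\ge0}(1+\lambda)^{-i-1}K^ih$ satisfy $\mathrm{eff}(\varphi_\lambda)\to J_W$ as $\lambda\downarrow0$. If $J_W<\infty$, a score attains it if and only if a multiple of that score solves the Poisson equation*

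$$\varphi(u)-E[\varphi(U_2)\mid U_1=u]=h(u). \tag{3.2}$$

*(ii) Suppose $\mathcal E(\varphi)\ge\gamma\|\varphi\|^2$ on $L_0^2$ for some $\gamma>0$. Then (3.2) has a unique solution. Also $J^\uparrow$ is attained in (3.1) at a unique $\varphi^\uparrow$, which is the only $\varphi\in\mathcal M$ such that*

$$\int_u^1(\varphi-K\varphi)\ge f(F^{-1}(u))\ \text{ for all }u,\quad\text{with equality }d\varphi\text{-almost everywhere}. \tag{3.3}$$

*(iii) If $f$ is log-concave and $\varepsilon_2$ is stochastically nondecreasing in $\varepsilon_1$, then $J^\uparrow=J_W$.*

*(iv) If $J_W$ and $J_B$ are finite, then $V^{-1}=J_W\Sigma_W+J_B\Sigma_B$. For a centered design, $V=\Sigma^{-1}/J_W$ whether or not they are finite.*

*Proof.* (i) Maximizing $2c\langle\varphi,h\rangle-c^2\mathcal E(\varphi)$ over $c$ gives $\mathrm{eff}(\varphi)$. For $\varphi\in\mathcal M$ we may take $c\ge0$, because $\langle\varphi,h\rangle=\int q\,d\varphi\ge0$.

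Subtract $\lambda\|\varphi\|^2$ from the first functional in (3.1). Its maximizer is then $\{(1+\lambda)I-K\}^{-1}h=\varphi_\lambda$. The maximum is at most $\mathrm{eff}(\varphi_\lambda)$ and increases to $J_W$ as $\lambda\downarrow0$. Finally, (3.2) is the Euler equation of the concave functional in (3.1).

(ii) The functional is now strongly concave, so it has a unique maximizer on every closed convex cone. Put $r=h-\varphi+K\varphi$. A score $\varphi\in\mathcal M$ is the maximizer on $\mathcal M$ exactly when $\langle r,\cdot\rangle\le0$ on $\mathcal M$ and $\langle r,\varphi\rangle=0$.

The centered indicators of the intervals $(u,1)$ generate $\mathcal M$. The first condition therefore says that $\int_u^1r\le0$ for all $u$. Given this, truncation of $\varphi$ and Fubini's theorem yield $\langle r,\varphi\rangle=\int(\int_u^1r)\,d\varphi(u)$. This proves (3.3).

(iii) Here $h\in\mathcal M$ and $K\mathcal M\subset\mathcal M$, so every $\varphi_\lambda$ lies in $\mathcal M$.

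(iv) For $a\in\mathcal A$ let $a_\bullet=m^{-1}\sum_ja_j$. Then

$$\|Ta\|^2=E\sum_j\mathcal E(a_j-a_\bullet)+mE\langle a_\bullet,a_\bullet+(m-1)Ka_\bullet\rangle,$$

$$D(a)=E\sum_j(\mathbf x_j-\mathbf x_\bullet)\langle a_j-a_\bullet,h\rangle+mE(\mathbf x_\bullet-\boldsymbol\mu)\langle a_\bullet,h\rangle .$$

Maximizing term by term gives

$$2\mathbf v^TD(a)-\|Ta\|^2\le J_W\mathbf v^T\Sigma_W\mathbf v+J_B\mathbf v^T\Sigma_B\mathbf v,$$

where $\infty\cdot0=0$. The bound is approached by arrays $\mathbf v^T(\mathbf x_j-\mathbf x_\bullet)\varphi_1+\mathbf v^T(\mathbf x_\bullet-\boldsymbol\mu)\varphi_2$, which lie in $\mathcal A$. By (2.1), the supremum of the left side is $\sup_{\mathbf c}(2\mathbf v^T\mathbf c-\mathbf c^TV\mathbf c)$. This identifies $V$. □

For independent errors $K=0$, and (3.3) says that $\int_u^1\varphi$ is the least concave majorant of $f\circ F^{-1}$. This is the solution of Feng et al. (2024). Under dependence the obstacle is the same, but the operator is nonlocal.

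We now drop $(H_5)$ and estimate the optimal array in (2.1). Let $\psi_1,\psi_2,\dots$ be the left continuous Haar wavelets on $(0,1)$, ordered by level. Let $w^1,w^2,\dots$ list the weight arrays that equal the indicator of a dyadic cube of values of $X$ at one position $j$ and vanish at the others. All cluster sizes are included.

The arrays $w^i\psi_l$ span a dense subspace of $\mathcal H$. Their projections $a^{il}=(w^i-\mu_{w^i})\psi_l$ therefore span a dense subspace of $\mathcal A$.

Choose $M_n=2^{j_n}-1\to\infty$ and $\lambda_n\downarrow0$ such that $M_n$ and $1/\lambda_n$ are $n^{o(1)}$. Let $\widehat{\mathbf g}_k(\mathbf b)$ be the vector with entries

$$\sum_j\{w^i_j(X_k)-\bar w^i\}\,\psi_l\Big(\frac{R_{kj}(\mathbf b)}{N+1}\Big),\qquad i,l\le M_n,$$

and put $\mathbf S(\mathbf b)=n^{-1}\sum_k\widehat{\mathbf g}_k(\mathbf b)$. Let $\widehat{\mathbf D}$ have columns $\sqrt n\{\mathbf S(\widetilde{\boldsymbol\beta})-\mathbf S(\widetilde{\boldsymbol\beta}+n^{-1/2}\mathbf e_\nu)\}$, where $\mathbf e_1,\dots,\mathbf e_p$ are the coordinate vectors. Define

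$$\widehat\Omega=\frac1n\sum_k\widehat{\mathbf g}_k(\widetilde{\boldsymbol\beta})\widehat{\mathbf g}_k(\widetilde{\boldsymbol\beta})^T+\lambda_nI,\qquad\widehat V=(\widehat{\mathbf D}^T\widehat\Omega^{-1}\widehat{\mathbf D})^{-1},\qquad\widehat B=\widehat V\widehat{\mathbf D}^T\widehat\Omega^{-1}. \tag{3.4}$$

Set $\widehat V=0$ if the inverse does not exist. The rows of $\widehat B$ are the estimated wavelet coefficients of the optimal scores. They depend on the responses only through ranks of residuals.

Let $\mathbf g$ have entries $Ta^{il}$, and let $\mathbf D$ have rows $D(a^{il})^T$. Define $\Omega=E\mathbf g\mathbf g^T+\lambda_nI$, and form $V_n$ and $B_n$ from $\mathbf D$ and $\Omega$ as in (3.4). We call a quantity *negligible* if its norm is $O_p(n^{-c})$ for some $c>0$. A negligible quantity remains so after multiplication by $n^{o(1)}$.

**Theorem 3.2.** *Under $(H_1)$–$(H_3)$, $V_n\to V$ and $E\|B_n\mathbf g-\ell\|^2\to0$. The differences $\widehat{\mathbf D}-\mathbf D$, $\widehat V-V_n$ and $\widehat B-B_n$ are negligible, and $\|B_n\|\le n^{o(1)}$.*

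*Proof.* The map $D$ sends the span of the $a^{il}$ onto $\mathbb R^p$, so $\mathbf D$ has rank $p$ for large $n$. Then

$$\mathbf c^TV_n\mathbf c=\min\{E(\boldsymbol\theta^T\mathbf g)^2+\lambda_n\|\boldsymbol\theta\|^2:\mathbf D^T\boldsymbol\theta=\mathbf c\},$$

and the minimizer is $B_n^T\mathbf c$. By (2.1),

$$\mathbf c^TV\mathbf c\le E(\mathbf c^TB_n\mathbf g)^2\le\mathbf c^TV_n\mathbf c.$$

Any $a\in\mathcal A$ with $D(a)=\mathbf c$ is a limit of finite combinations of the $a^{il}$ with the same slope. Indeed, the error in the slope of an approximation can be removed using $p$ fixed combinations with slopes $\mathbf e_1,\dots,\mathbf e_p$. Each finite combination is eventually admissible, and its penalty tends to zero. Hence $V_n\to V$, and (2.2) gives $B_n\mathbf g\to\ell$ in $L^2$.

The wavelets in use have supremum and total variation $O(M_n^{1/2})$. By (2.4), $\widehat{\mathbf D}-\mathbf D=O_p(n^{-1/6+o(1)})$. By (2.3), with probability tending to one,

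$$\psi_l\big(R_{kj}(\widetilde{\boldsymbol\beta})/(N+1)\big)=\psi_l(U_{kj})\quad\text{for all }l\le M_n,$$

unless $U_{kj}$ is within $n^{-1/3}$ of a breakpoint. The fraction of such observations is $O_p(M_nn^{-1/3})$. Together with Chebyshev's inequality, applied to the entries of $n^{-1}\sum_k\mathbf g_k\mathbf g_k^T$ and to the $\bar w^i$, this shows that $\widehat\Omega-\Omega$ is negligible.

Finally, $\|\Omega^{-1}\|$ and $\|\widehat\Omega^{-1}\|$ are at most $1/\lambda_n$, $\|\mathbf D\|\le n^{o(1)}$, and $V_n$ is bounded. The remaining assertions follow by perturbation of the inverses in (3.4). □

For nondecreasing scores we return to $(H_5)$. Let $\mathcal S_n=\mathrm{span}\{\psi_l:l\le M_n\}$ and $\widehat\Sigma=n^{-1}\sum_{k,j}(\mathbf x_{kj}-\bar{\mathbf x})(\mathbf x_{kj}-\bar{\mathbf x})^T$. Define $\widehat h\in\mathcal S_n$ by

$$\langle\widehat h,\psi_l\rangle=\sqrt n\,\mathbf e_1^T\{L(\psi_l,\widetilde{\boldsymbol\beta})-L(\psi_l,\widetilde{\boldsymbol\beta}+n^{-1/2}\mathbf e_1)\}/\widehat\Sigma_{11}.$$

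Let $\widehat{\mathcal E}(\varphi)$ be half the average squared difference of the scores $\varphi(R_{kj}(\widetilde{\boldsymbol\beta})/(N+1))$ over pairs of distinct observations in the same cluster. The estimated score solves the quadratic program

$$\widehat\varphi=\operatorname*{argmax}_{\varphi\in\mathcal M\cap\mathcal S_n}\{2\langle\varphi,\widehat h\rangle-\widehat{\mathcal E}(\varphi)-\lambda_n\|\varphi\|^2\}. \tag{3.5}$$

Put $\widehat J=\langle\widehat\varphi,\widehat h\rangle$. Let $\varphi_n$ and $J_n$ be defined in the same way from $h$ and $\mathcal E$.

**Theorem 3.3.** *Under $(H_1)$–$(H_3)$ and $(H_5)$, $\widehat\varphi-\varphi_n$ and $\widehat J-J_n$ are negligible, and $J_n\to J^\uparrow$. The sequence $\varphi_n/J_n$ is Cauchy for the seminorm $\mathcal E^{1/2}$, and $\mathcal E(\varphi_n/J_n)\to1/J^\uparrow$.*

*Proof.* As in the last proof, $\widehat h-h$ and $\widehat{\mathcal E}-\mathcal E$ are negligible as linear and quadratic forms on $\mathcal S_n$. Optimality along the ray through $\varphi_n$ gives $J_n=\mathcal E(\varphi_n)+\lambda_n\|\varphi_n\|^2$. Thus $J_n$ is the maximal value of the program, and $\|\varphi_n\|\le\|h\|/\lambda_n$. Adding the variational inequalities of the two programs gives, in the norms of $\mathcal S_n$,

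$$\lambda_n\|\widehat\varphi-\varphi_n\|\le\|\widehat h-h\|+\|\widehat{\mathcal E}-\mathcal E\|\,\|\varphi_n\| .$$

This proves the assertions of negligibility.

Haar projections preserve monotonicity, so $\bigcup_n(\mathcal M\cap\mathcal S_n)$ is dense in $\mathcal M$ and $J_n\to J^\uparrow$. The score $\varphi_n/J_n$ lies in the convex set $\{\varphi\in\mathcal M:\langle\varphi,h\rangle=1\}$, on which $\inf\mathcal E=1/J^\uparrow$. Since $\mathcal E(\varphi_n/J_n)\le1/J_n$, it is a minimizing sequence. It is Cauchy by the parallelogram law. □

## 4 Estimation of Slope Parameter

Define the one-step rank estimator

$$\widehat{\boldsymbol\beta}=\widetilde{\boldsymbol\beta}+\widehat B\,\mathbf S(\widetilde{\boldsymbol\beta}). \tag{4.1}$$

**Theorem 4.1.** *Under $(H_1)$–$(H_3)$, $\widehat V\to V$ in probability, and*

$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=n^{-1/2}\sum_k\ell_k+o_p(1)\xrightarrow{d}N(\mathbf 0,V).$$

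*Proof.* Let $\bar{\mathbf g}=n^{-1}\sum_k\mathbf g_k$, which is $O_p(n^{-1/2+o(1)})$. With probability tending to one, $\widehat B\widehat{\mathbf D}=I$. Lemma 2.3 then gives

$$\widehat{\boldsymbol\beta}-\boldsymbol\beta=\widehat B\bar{\mathbf g}+\widehat B(\widehat{\mathbf D}-\mathbf D)(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)+O_p(n^{-2/3+o(1)}).$$

By Theorem 3.2 this is $B_n\bar{\mathbf g}+o_p(n^{-1/2})$. The mean square of $n^{-1/2}\sum_k(B_n\mathbf g_k-\ell_k)$ is $E\|B_n\mathbf g-\ell\|^2$, which tends to zero. □

We next compare (4.1) with arbitrary estimators. We identify a law of $(X,\mathbf y)$ with the law of $(X,\boldsymbol\varepsilon)$, where $\varepsilon_j=y_j-\mathbf x_j^T\boldsymbol\beta$ is always formed with the slope of $P$.

A *model path* is a path whose members satisfy (1.1) and $(H_1)$–$(H_3)$, with common bounds in $(H_3)$, and have slopes $\boldsymbol\beta_t=\boldsymbol\beta+t\mathbf v+o(t)$. An estimator $\mathbf b_n$ is *regular* if $\sqrt n(\mathbf b_n-\boldsymbol\beta_{1/\sqrt n})$ has the same limit law under $P_{1/\sqrt n}$ for all model paths.

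**Theorem 4.2.** *Assume $(H_1)$–$(H_4)$. Then $V$ is positive definite and $\widehat{\boldsymbol\beta}$ is regular. The limit law of every regular estimator is the convolution of $N(\mathbf 0,V)$ with a probability measure. For every estimator $\mathbf b_n$ and every subconvex loss $W$,*

$$\sup_{\mathcal I}\liminf_{n\to\infty}\max_{(P_t)\in\mathcal I}E_{P_{1/\sqrt n}}W\big(\sqrt n(\mathbf b_n-\boldsymbol\beta_{1/\sqrt n})\big)\ge\int W\,dN(\mathbf 0,V),$$

*where $\mathcal I$ ranges over finite sets of model paths.*

*Proof.* We first prove regularity. Take a model path with score $s$, a bounded weight array $w$, and $\chi\in\mathcal C$ with $E\chi(\varepsilon_1)=0$. Let $\mu_{w,t}$ be the value of $\mu_w$ under $P_t$. By $(H_1)$ for $P_t$,

$$E_t\sum_j(w_j-\mu_{w,t})\,\chi\big(\varepsilon_j-\mathbf x_j^T(\boldsymbol\beta_t-\boldsymbol\beta)\big)=0 .$$

For bounded $G$ we have $E_tG=EG+tE[Gs]+o(t)$. Both $\mu_{w,t}-\mu_w$ and the $P_t$-mean of $\sum_j\chi$ are $O(t)$. Expanding to first order gives $E[s\,Ta]=\mathbf v^TD(a)$ for $a_j=(w_j-\mu_w)\,\chi\circ F^{-1}$. By density this holds on all of $\mathcal A$. Since $\mathbf c^T\ell$ is a limit of functions $Ta$ with $D(a)=\mathbf c$, we get $E[\ell s]=\mathbf v$. Theorem 4.1 and Le Cam's third lemma now give regularity.

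We next construct, for each $\mathbf c$, a model path with score $s=\mathbf c^T\ell$. Put $\mathbf v=V\mathbf c$. By (2.2), $\langle T^*s,a\rangle=\mathbf v^TD(a)$ on $\mathcal A$. Hence, for some $\eta\in L^2_0$,

$$(T^*s)_j=\mathbf x_j^T\mathbf v\,h+\eta. \tag{4.2}$$

Normalize $(1+t\eta\circ F)_+f$ and convolve it with a sufficiently narrow normal density. This gives a density $f_t$ with finite Fisher information such that

$$\|f_t-(1+t\eta\circ F)f\|_1=o(t^2),\qquad\|\sqrt{f_t}-(1+t\eta\circ F/2)\sqrt f\|_2=o(t).$$

Suppose $(H_4)$(a) holds. Put $f_{j,t}(z)=f_t(z-t\mathbf x_j^T\mathbf v)$. We have $\sqrt f\in W^{1,2}(\mathbb R)$, translation is continuous in $L^2$, and $\mathbf x_j$ is bounded. By (4.2), these densities therefore satisfy the condition of Lemma 2.5(ii). The resulting path has score $s$, slope $\boldsymbol\beta+t\mathbf v$ and error density $f_t$.

Suppose $(H_4)$(b) holds. Put $s^\circ=-2\sum_j\mathbf x_j^T\mathbf v\,\partial_j\sqrt\pi/\sqrt\pi$. Integration by parts gives

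$$E[s^\circ\chi(\varepsilon_j)\mid X]=\mathbf x_j^T\mathbf v\,E\chi'(\varepsilon_1),\qquad\chi\in\mathcal C.$$

Thus $E[s^\circ\mid X]=0$ and $(T^*s^\circ)_j=\mathbf x_j^T\mathbf v\,h$, so $T^*(s-s^\circ)=\eta$. Lemma 2.5(i) provides a path with score $s-s^\circ$ whose conditional marginals all equal $f_t$.

Translate its $j$th coordinate by $t\mathbf x_j^T\mathbf v$. The root density $\sqrt\pi$ becomes $(1+ts^\circ/2)\sqrt\pi+o(t)$. The term $t(s-s^\circ)\sqrt\pi/2$ changes by $o(t)$, and the remainder keeps its norm. These expansions hold in $L^2$, jointly with $X$, by dominated convergence. The translated path again has score $s$, slope $\boldsymbol\beta+t\mathbf v$ and error density $f_t$.

In both cases the linear space $\{\mathbf c^T\ell\}$ is a tangent set, and the derivative of the slope along $s$ is $E[\ell s]$. So $\ell$ is the efficient influence function. The two bounds are the convolution and local asymptotic minimax theorems for a linear tangent set (van der Vaart, 1998, Theorems 25.20 and 25.21).

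Finally, $\|D(a)\|\le C\|Ta\|$. In case (a) this follows from $\|Ta\|^2\ge\gamma\|a\|^2$. In case (b) it follows from $\mathbf v^TD(a)=E[s^\circ Ta]$, which is valid for every $\mathbf v$. By (2.1), $V$ is positive definite. □

Under the same conditions, let $\mathbf M$ have full row rank $d$. If $\mathbf M\boldsymbol\beta=\mathbf 0$, the Wald statistic $n(\mathbf M\widehat{\boldsymbol\beta})^T(\mathbf M\widehat V\mathbf M^T)^{-1}\mathbf M\widehat{\boldsymbol\beta}$ is asymptotically $\chi^2(d)$.

Theorems 3.1(iv) and 4.2 show that, under $(H_4)$, the supremum of (1.3) bounds every regular estimator in (1.1), and that (4.1) attains it. We now treat the convex estimator. Let $\widehat{\boldsymbol\beta}^\uparrow$ be any minimizer of (1.2) with the score $\widehat\varphi$ of (3.5).

**Theorem 4.3.** *Assume $(H_1)$–$(H_3)$, $(H_5)$ and a centered design. Then $\widehat J\to J^\uparrow$ in probability, and*

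$$\sqrt n(\widehat{\boldsymbol\beta}^\uparrow-\boldsymbol\beta)\xrightarrow{d}N(\mathbf 0,\Sigma^{-1}/J^\uparrow).$$

*Under the conditions of Theorem 3.1(iii), this covariance equals $V$.*

*Proof.* For a centered design, $\sum_j\mathbf x_j\varphi(U_j)$ has covariance $\mathcal E(\varphi)\Sigma$. By Theorem 3.3, $\sum_j\mathbf x_j\varphi_n(U_j)/J_n$ converges in $L^2$ to a vector $\ell^\uparrow$ with covariance $\Sigma/J^\uparrow$.

The total variation of $\varphi_n$ is at most $n^{o(1)}$, and that of $\widehat\varphi-\varphi_n$ is negligible. Lemma 2.3 therefore gives

$$L(\widehat\varphi/J_n,\mathbf b)=n^{-1}\sum_k\ell_k^\uparrow-\Sigma(\mathbf b-\boldsymbol\beta)+o_p(n^{-1/2})$$

uniformly on $\|\mathbf b-\boldsymbol\beta\|\le r_n$. By Remark 2.4, $\widehat{\boldsymbol\beta}^\uparrow$ is asymptotically linear with influence function $\Sigma^{-1}\ell^\uparrow$. The last assertion follows from Theorem 3.1(iii) and (iv). □

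Monotone scores are usually chosen to make (1.2) convex. They are also forced by a natural requirement on tests. Let $p=1$. Let $\mathcal O(b)$ be the set of laws under which, given $X$, $y_j-bx_j$ is stochastically no larger than $y_l-bx_l$ whenever $x_j>x_l$. This expresses "the effect is at most $b$" without assuming a shift model.

Fix $\theta>0$ and consider testing $\mathcal O(\beta-\theta/\sqrt n)$. A test has *local level* $\alpha$ if the upper limit of its rejection probability under $P_{\theta/\sqrt n}$ is at most $\alpha$, for every path that keeps the law of $X$ and has $P_t\in\mathcal O(\beta-t)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4.4.** *Assume $(H_1)$–$(H_3)$, $(H_4)$(a), $(H_5)$, $p=1$ and a centered design. Every test of local level $\alpha$ has limiting power at $P$ at most $\Phi(\theta\sqrt{\Sigma J^\uparrow}-z_\alpha)$. The test that rejects when*

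$$(n\widehat\Sigma\widehat J)^{1/2}(\widehat\beta^\uparrow-b)>z_\alpha,\qquad b=\beta-\theta/\sqrt n,$$

*has local level $\alpha$ and attains this power.*

*Proof.* Condition $(H_4)$(a) with $\varphi_2=-\varphi_1$ and the other scores zero shows that Theorem 3.1(ii) applies. Put $r=h-\varphi^\uparrow+K\varphi^\uparrow$ and $s=-\sum_jx_j\varphi^\uparrow(U_j)$. Then $(T^*s)_j=x_j(r-h)$ and $Es^2=\Sigma J^\uparrow$.

Let $r_t$ be the Haar projection of $r$ at a level tending to infinity so slowly that $t\|r_t\|_\infty\to0$. By (3.3) and linear interpolation, $\int_u^1r_t\le0$ for all $u$. Prescribe for $\varepsilon_j+tx_j$ the density $(1+tx_jr_t\circ F)f$. Its survival function is

$$1-F(z)+tx_j\int_{F(z)}^1r_t,$$

which is nonincreasing in $x_j$. The corresponding density of $\varepsilon_j$ has score $x_j(r-h)$. Lemma 2.5(ii) thus gives a path with $P_t\in\mathcal O(\beta-t)$ and score $s$. Local asymptotic normality and the Neyman–Pearson lemma give the bound.

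The stated test attains the bound by Theorem 4.3. For its level, take any null path with score $s$, and a nondecreasing $\chi\in\mathcal C$. Chebyshev's sum inequality gives $E_t\sum_jx_j\chi(\varepsilon_j+tx_j)\le0$, with equality at $t=0$. Differentiating gives

$$E\Big[s\sum_jx_j\varphi(U_j)\Big]\le-\Sigma\langle\varphi,h\rangle$$

for $\varphi=\chi\circ F^{-1}$, and by approximation for all $\varphi\in\mathcal M$. Hence $E[s\ell^\uparrow]\le-\Sigma$. By Le Cam's third lemma, the statistic is asymptotically normal under $P_{\theta/\sqrt n}$, with variance one and nonpositive mean. □

## 5 Discussion

Under $(H_1)$–$(H_4)$, ranks carry all the first order information about the slope in (1.1), provided the scores reflect the dependence. We close by measuring the effect of dependence in two exchangeable models with a centered design.

First take a Gaussian copula with correlation $r\in(0,1)$. Expand $h=\sum_{i\ge1}h_iH_i\circ\Phi^{-1}$ in orthonormal Hermite polynomials. These are eigenfunctions of $K$ with eigenvalues $r^i$, so (3.2) gives

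$$\varphi=\sum_{i\ge1}\frac{h_i}{1-r^i}H_i\circ\Phi^{-1},\qquad J_W=\sum_{i\ge1}\frac{h_i^2}{1-r^i}.$$

For standard Laplace marginals $h$ is the sign score. Then $\mathrm{eff}(h)=\{1-\frac2\pi\arcsin r\}^{-1}$, whereas $J_W\ge2/\{\pi(1-r)\}$. The score that is efficient under independence thus retains a vanishing fraction of the information as $r\to1$. Nor is any linear combination of $h$ and $\Phi^{-1}$ optimal here, although these two scores optimize $\tau_\varphi$ and $\rho_\varphi$ separately.

Next take the random intercept model $\varepsilon_j=\xi+e_j$. All terms are independent with mean zero and finite variance, and the $e_j$ are copies of $e$, with variance $\sigma_e^2>0$. Then $\sigma^2(1-\rho)=\sigma_e^2$. If $\xi$ and $e$ have log-concave densities, Theorem 3.1(iii) applies, and the convex estimator attains $V$. Following Stein (1986), call $\kappa$ a Stein kernel of $e$ if $E[e\chi(e)]=E[\kappa(e)\chi'(e)]$ for all $\chi\in\mathcal C$.

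**Proposition 5.1.** *In the random intercept model with $(H_2)$, $\sigma_e^2J^\uparrow\ge1$, with equality if and only if $e$ is normal. Suppose further that $e$ is not normal, that $e$ and $\xi$ have finite Fisher informations $I_e$ and $I_\xi$, and that $e$ has a square integrable Stein kernel $\kappa$. Then*

$$\sigma_e^2J_W\le1+\frac{AB}{A+B},\qquad A=\sigma_e^2I_e-1,\quad B=\frac{I_\xi\,\mathrm{Var}\,\kappa(e)}{\sigma_e^2}.$$

*Proof.* The score $F^{-1}$ has $\mathrm{eff}=1/\sigma_e^2$, which gives the first inequality. If equality holds, $F^{-1}/\sigma_e^2$ maximizes (3.1) on $\mathcal M$. It stays in $\mathcal M$ under small perturbations by centered functions $\chi\circ F^{-1}$ with $\chi\in\mathcal C$. Hence

$$E[e\chi(\xi+e)]=\sigma_e^2E\chi'(\xi+e).$$

Take sines and cosines for $\chi$, and cancel the characteristic function of $\xi$ near zero. The characteristic function of $e$ then equals $\exp(-\sigma_e^2t^2/2)$ near zero, so $e$ is normal. Conversely, for normal $e$ the displayed identity holds and says that $F^{-1}/\sigma_e^2$ solves (3.2).

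For the upper bound, let $h_e$ and $h_\xi$ be the location scores of $e$ and $\xi$. Put

$$Z=c\,h_e(e)+(1-c)\big[e/\sigma_e^2+h_\xi(\xi)\{1-\kappa(e)/\sigma_e^2\}\big].$$

Integration by parts gives $E[Z\chi(\xi+e)]=E\chi'(\xi+e)$. Since $E\kappa(e)=\sigma_e^2$, we have $E[Z\mid\xi]=0$. Therefore

$$\{E\chi'(\xi+e)\}^2\le EZ^2\cdot E\,\mathrm{Var}\{\chi(\xi+e)\mid\xi\}=EZ^2\cdot\mathcal E(\chi\circ F^{-1}).$$

By density, $J_W\le EZ^2$. Direct calculation gives $\sigma_e^2EZ^2=1+c^2A+(1-c)^2B$. Take $c=B/(A+B)$. □

For a normal intercept and Laplace errors, $A=1$ and $B=(1-\rho)/(4\rho)$. The best efficiency relative to least squares then exceeds one but is at most $1+(1-\rho)/(1+3\rho)$. By Theorem 4.2 this ceiling applies to all regular estimators in (1.1), so least squares becomes efficient as $\rho\to1$.

Our efficiency statements refer to model (1.1), in which the dependence may vary with the covariates. An estimator that relies on the whole error vector being independent of the covariates can have smaller variance, but it is then not regular in (1.1). We have not treated clusters of growing size or the finite sample choice of $M_n$ and $\lambda_n$, and we do not know whether the lower bound holds without $(H_4)$.

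## References

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.*, **2**:63–74.

Bickel, P. J., Ritov, Y., and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann. Statist.*, **19**:1316–1346.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, **34**:305–334.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, **42**:1564–1597.

Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, **43**:1449–1458.

Jung, S.-H. and Ying, Z. (2003). Rank-based regression with repeated measurements data. *Biometrika*, **90**:732–740.

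Kloke, J. D., McKean, J. W., and Rashid, M. M. (2009). Rank-based estimation and associated inferences for linear models with cluster correlated errors. *J. Amer. Statist. Assoc.*, **104**:384–390.

Kraft, C. H. and van Eeden, C. (1972). Linearized rank estimates and signed-rank estimates for the general linear hypothesis. *Ann. Math. Statist.*, **43**:42–57.

Kwessi, E., Abebe, A., and De Souza, G. Efficient rank regression with wavelet estimated scores. Manuscript.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, **73**:13–22.

Naranjo, J. D. and McKean, J. W. (1997). Rank regression with estimated scores. *Statist. Probab. Lett.*, **33**:209–216.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics*, **38**:301–339.

Peng, H. and Schick, A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown marginals: the least-squares approach. *J. Multivariate Anal.*, **95**:385–409.

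Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics, Hayward, CA.

Tu, J., Wu, S., Zhang, Y., and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Wang, Y.-G. and Zhu, M. (2006). Rank-based regression for analysis of repeated measures. *Biometrika*, **93**:459–464.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *J. R. Stat. Soc. Ser. B*, **86**:1286–1311.
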